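\documentclass[12pt]{article}

\usepackage[paper=letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\nil}{\mathit{nil}}
\newcommand{\dem}{\mathit{demand}}
\newcommand{\limit}{\mathit{limit}}
\newcommand{\base}{\mathit{base}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\re}{\mathit{re}}

\title{A Dichotomy for Strategyproof Pareto-Stable Matching\\
with Restricted Prices and Gross Substitutes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Two-sided matching markets with indifferences admit mechanisms that are
stable, Pareto-optimal, and strategyproof for one side when there are
no payments, and also when payments are unrestricted. We ask which
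restrictions on payments preserve this guarantee. In our model, students
have continuous preferences over colleges and prices, colleges have
public quasilinear gross substitutes preferences, and a public
\emph{regime} assigns to each type of student and type of college a set
of admissible prices, which is a locally finite union of points and
closed intervals. We prove that all markets of a regime admit a
Pareto-stable mechanism that is strategyproof for the students if and
only if each type of student faces either only discrete prices or only
unrestricted prices. The two kinds of students may compete in the same
market. In that case our mechanism is deterministic and weakly group
strategyproof, and it needs no general position assumption. Every other
regime fails even for randomized mechanisms and quasilinear students. A
price ceiling together with an interval of prices already causes failure
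in a one-to-one market with three students and two colleges. Our
counterexample for price floors alone uses colleges with several
positions.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The theory of two-sided matching has two classical branches. In the
model of Gale and Shapley~\cite{GS62}, no money changes hands. If
preferences are strict, the deferred acceptance algorithm finds a stable
and Pareto-optimal matching, and no coalition of proposers can lie so
that all of its members gain~\cite{DF81,Roth82}. In the assignment game
of Shapley and Shubik~\cite{SS72} and its generalization by Demange and
Gale~\cite{DG85}, partners may agree on any payment. Here the minimum
price equilibrium provides the same three guarantees. They extend to
the many-to-one markets of Kelso and Crawford~\cite{KC82}, in which one
side has gross substitutes valuations; see Schlegel~\cite{Sch22}.

Indifferences cause no difficulty in the second branch. In the first,
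breaking ties arbitrarily can destroy Pareto-optimality. An outcome that
is both weakly stable and Pareto-optimal is called
\emph{Pareto-stable}~\cite{Sot11}. Domani\c{c}, Lam, and
Plaxton~\cite{DLP17a} showed that marriage and college admissions
markets with indifferences admit a Pareto-stable mechanism that is
strategyproof for the proposing side. They later proved it to be group
strategyproof~\cite{DLP17b}, and Kawase and Sato~\cite{KS26} recently
extended the result to colleges whose preferences have a gross
substitutes representation. The last two papers use a market with
unrestricted payments as a tool for analyzing a market without payments.
Below, strategyproofness always refers to the students, and group
strategyproofness is meant in the weak sense just described.

Many markets lie between the two branches. Rents are capped, wages have
a legal minimum, and some workers are paid on a fixed scale while others
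negotiate. Stable outcomes are known to exist in a series of models that
contain both branches, including those of Eriksson and
Karlander~\cite{EK00}, Sotomayor~\cite{Sot00}, Fujishige and
Tamura~\cite{FT07}, and Herings~\cite{Her18}. The closest results on
incentives concern one-to-one markets and restrict the occurrence of
ties. Aggarwal et al.~\cite{AMPP09} analyze a truthful auction with
minimum and maximum prices through instances in general position.
Andersson and Svensson~\cite{AS14,AS16} give a mechanism for house
allocation with price bounds that is strategyproof on a domain
containing almost all profiles, and they show that it can be manipulated
on the full domain~\cite{AS16}. These results do not tell us whether
strategyproofness and Pareto-stability are compatible throughout the
territory between the two branches once indifferences are allowed.

We show that they are not, and for colleges with gross substitutes
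valuations we find the exact boundary. In our model, \emph{college
admissions with restricted prices} (CARP), each student-college pair has
a public set of admissible prices, which may be any locally finite union
of points and closed intervals. The colleges have public quasilinear
preferences. The students have private continuous preferences that may
exhibit income effects and arbitrary indifferences between colleges. A
student is \emph{discrete} if all of his price sets are discrete, and
\emph{unrestricted} if all of his nonempty price sets are equal to $\R$.

Our first main result (Theorem~\ref{thm:mech}) is a deterministic
mechanism that is weakly stable and group strategyproof in every CARP
market, and Pareto-optimal whenever each student is discrete or
unrestricted. If every price set is $\{0\}$, this yields the existence
results of~\cite{DLP17a,DLP17b,KS26}, though not their running time
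bounds. If every price set is $\R$, it yields the guarantees of the
second branch for quasilinear colleges. The theorem also covers all
markets in which the two kinds of students compete for the same seats.

Our second main result is that no other pattern of price restrictions
has this guarantee. Suppose that three students face a price ceiling at
one single-seat college and an interval of prices at another. Then no
mechanism is strategyproof and Pareto-stable, even if it may randomize
and the students are quasilinear (Theorem~\ref{thm:ceiling}). If prices
have only a floor, then a Pareto-stable outcome need not exist when
colleges have separate positions for different groups of students
(Theorem~\ref{thm:floor}). Together, these results give a dichotomy
(Theorem~\ref{thm:dichotomy}). Let the price sets be determined by
public types of students and colleges. Then a strategyproof
Pareto-stable mechanism exists for all populations and all gross
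substitutes valuations if and only if every student type is discrete or
unrestricted. Thus the rigidity of prices may vary from student to
student, but it may not vary from college to college.
Corollary~\ref{cor:houses} gives a similar classification for each fixed
housing market with anonymous rents, at least three tenants, and at
least two houses. We do not determine whether floors alone are an
obstacle in general one-to-one markets.

Every CARP market is a limit of discrete ones, so
Theorem~\ref{thm:ceiling} shows that the guarantee is not preserved
under limits. We therefore work with an exact notion of equilibrium.
From~\cite{DLP17a} we take the ideas of bidding on a whole tier of
preference at once, and of comparing pairs that consist of a price and a
priority. In our equilibria a student's priority depends on whether he
could raise his price, and priorities are passed along chains of
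indifferent students together with prices. The ascending process in our
existence proof is a variant of the one in~\cite{KC82}. The condition
that we call groundedness, and its use in proving group
strategyproofness, are modeled on the analysis of minimum prices
in~\cite{DG85}.

Section~\ref{sec:auction} develops the facts about auctions that we
need. Section~\ref{sec:carp} defines the CARP model and presents the
mechanism. Section~\ref{sec:negative} proves the two negative results,
and Section~\ref{sec:dichotomy} derives the classifications.

\section{Auctions with Gross Substitutes}
\label{sec:auction}

This section concerns an auction in which students bid for admission and
each college chooses the set of bidders that it likes best.
Section~\ref{sec:change} examines how that choice responds to the bids.
Section~\ref{sec:grounded} defines grounded assignments and shows how to
obtain one. Section~\ref{sec:pairs} attaches priorities to the bids.

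Let $P=\{1,\dots,n\}$ be the set of students. For a set $X\subseteq P$,
we write $X+i$ and $X-i$ for $X\cup\{i\}$ and $X\setminus\{i\}$. Adding
or removing the symbol $\nil$ has no effect. A \emph{valuation} is a
function $f\colon 2^P\to\R\cup\{-\infty\}$ with $f(\emptyset)=0$ that
has the following \emph{exchange property}: whenever $f(X)$ and $f(Y)$
are finite and $i\in X\setminus Y$, there is a $k$ in
$(Y\setminus X)\cup\{\nil\}$ such that
\begin{equation}
\label{eq:exchange}
f(X)+f(Y)\le f(X-i+k)+f(Y+i-k).
\end{equation}
This property is equivalent to the gross substitutes
condition~\cite{FY03}, and we use it as the definition. It holds if $f$
is additive on the independent sets of a matroid and equal to $-\infty$
elsewhere~\cite{Mur03}. In particular, it holds for a \emph{single-seat}
college, whose valuation is finite exactly on the sets of size at most
one. Taking $Y=\emptyset$ in~\eqref{eq:exchange} shows that $f(X-i)$ is
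finite whenever $f(X)$ is.

Let $Q$ be a finite set of colleges, where college $j$ has valuation
$f_j$. We add a dummy college $0$, which represents being unmatched and
has valuation $f_0\equiv 0$, and we let $Q_0$ denote $Q\cup\{0\}$. Let
$\Delta$ be the finite set of all differences $f_j(X)-f_j(Y)$ between
finite values, where $j\in Q_0$. Fix a real number $M>\max\Delta$.

\subsection{Changing the Bids}
\label{sec:change}

Fix a valuation $f$. For $b\in\R^P$, let $F_b(X)$ denote
$f(X)+\sum_{i\in X}b_i$, and let $\dem(b)$ denote the family of sets
that maximize $F_b$. The function $F_b$ inherits the exchange property.
The next two lemmas are standard in substance; we prove them in the form
in which we use them.

\begin{lemma}
\label{lem:step}
Let $H\in\dem(b)$, let $b'$ differ from $b$ only in coordinate $i$, and
suppose that $H\notin\dem(b')$. If $b'_i>b_i$, then $i\notin H$ and
$H+i-k\in\dem(b')$ for some $k\in H\cup\{\nil\}$. If $b'_i<b_i$, then
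$i\in H$ and $H-i+k\in\dem(b')$ for some
$k\in(P\setminus H)\cup\{\nil\}$.
\end{lemma}

\begin{proof}
Let $Y\in\dem(b')$, so that $F_{b'}(Y)>F_{b'}(H)$ and $F_b(Y)\le F_b(H)$.
If $b'_i>b_i$, it follows that $i\in Y\setminus H$. The exchange
property gives a $k$ with
\[
F_{b'}(Y)+F_{b'}(H)\le F_{b'}(Y-i+k)+F_{b'}(H+i-k).
\]
Neither $H$ nor $Y-i+k$ contains $i$, so
$F_{b'}(Y-i+k)\le F_{b'}(H)$. Hence $H+i-k\in\dem(b')$. If $b'_i<b_i$,
then $i\in H\setminus Y$, and the exchange property gives sets $H-i+k$
and $Y+i-k$. Both $H$ and $Y+i-k$ contain $i$, so
$F_{b'}(Y+i-k)\le F_{b'}(H)$. Hence $H-i+k\in\dem(b')$.
\end{proof}

\begin{lemma}
\label{lem:count}
Let $D\subseteq P$, $X\in\dem(b)$, and $Y\in\dem(b')$. Suppose that
$b'_i<b_i$ for all $i\in Y\cap D$, and that $b'_i\ge b_i$ for all
$i\notin D$. Then $|Y\cap D|\le|X\cap D|$.
\end{lemma}

\begin{proof}
Lowering coordinates of $b'$ outside $Y$ keeps $Y$ demanded, so we may
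assume that $b'_i<b_i$ for all $i\in D$. Obtain $b''$ from $b$ by
lowering each coordinate in $D$ by the same $\delta>0$, chosen so that
$b''_i\ge b'_i$ on $D$. Pass from $b'$ to $b''$ one coordinate at a
time, updating $Y$ as in Lemma~\ref{lem:step}. Only coordinates in $D$
rise and only coordinates outside $D$ fall, so no update reduces the
number of members of $D$. We end with a set $Z\in\dem(b'')$ such that
$|Y\cap D|\le|Z\cap D|$. Adding the inequalities $F_b(Z)\le F_b(X)$ and
$F_{b''}(X)\le F_{b''}(Z)$ gives $|Z\cap D|\le|X\cap D|$.
\end{proof}

\subsection{Grounded Assignments}
\label{sec:grounded}

An \emph{assignment} is a function $\mu\colon P\to Q_0$. We write
$\mu^{-1}(j)$ for the set of students assigned to college $j$. For a
matrix $b\in\R^{P\times Q_0}$, let $\dem_j(b)$ be the demand of $f_j$ at
column $j$ of $b$. The pair $(\mu,b)$ is \emph{grounded} if the
following conditions hold: $\mu^{-1}(j)\in\dem_j(b)$ for all $j\in Q_0$;
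for each nonempty $D\subseteq P$ there exist $j\in Q_0$ and
$X\in\dem_j(b)$ such that $|X\cap D|<|\mu^{-1}(j)\cap D|$. Informally,
no group of students can lower all of its bids and keep all of its
seats.

\begin{lemma}
\label{lem:order}
Let $(\mu,b)$ be grounded. Then the following claims hold.
(1) For every student $i$ we have $b_{i0}\le0$, with equality if
$\mu(i)=0$.
(2) The students can be listed so that for each student $k$, with
$j=\mu(k)$, we have $\mu^{-1}(j)-k+i\in\dem_j(b)$, where $i$ is either
$\nil$ or a student outside $\mu^{-1}(j)$ who is listed before $k$.
\end{lemma}

\begin{proof}
If $b_{i0}>0$, then every set in $\dem_0(b)$ contains $i$, and
groundedness fails for $D=\{i\}$. If $b_{i0}<0$, then no such set
contains $i$. This proves (1).

For (2), let $D\ne\emptyset$ be the set of students not yet listed.
Take $j$ and $X$ as in the definition of groundedness, let $H$ denote
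$\mu^{-1}(j)$, and choose $X$ to minimize the size of its symmetric
difference with $H$. Pick $k\in(H\cap D)\setminus X$. By the exchange
property there is an $i\in(X\setminus H)\cup\{\nil\}$ such that both
$H-k+i$ and $X+k-i$ are demanded. If $i\in D$, then $X+k-i$ contradicts
the choice of $X$. So $i\notin D$, and we can list $k$ next.
\end{proof}

\begin{lemma}
\label{lem:path}
For each student $i$, let $\gamma_i\colon[0,1]\to\R^{Q_0}$ be a
continuous path that is nondecreasing in each coordinate. Suppose that
all coordinates of $\gamma_i(0)$ are equal to $-M$, and that coordinate
$0$ of $\gamma_i(1)$ is positive. Then there is a grounded pair
$(\mu,b)$ such that, for each $i$, row $i$ of $b$ lies on $\gamma_i$.
\end{lemma}

\begin{proof}
Fix $\delta>0$. Replace each $\gamma_i$ by a finite sequence of vectors
leading from $\gamma_i(0)$ to $\gamma_i(1)$, such that each step raises
one coordinate by at most $\delta$ and each vector is within $\delta$ of
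the path in the maximum norm.

We maintain a position in each sequence, and disjoint sets $H_j$ such
that college $j$ demands $H_j$ at the current matrix. Initially all
students are at the start and all $H_j$ are empty; the empty set is
demanded by the choice of $M$. While some student $i$ belongs to no
$H_j$, he takes a step, and the affected set is updated as in
Lemma~\ref{lem:step}. A step is available, because a student whose
coordinate $0$ is positive belongs to $H_0$. The sets remain disjoint,
since only $i$ can join one. The process ends with an assignment $\mu$
and a matrix $b$ such that $\mu^{-1}(j)\in\dem_j(b)$ for all $j$.

Let $D$ be nonempty. Every student takes at least one step. Let $b^-$
and $H^-_j$ be the matrix and the sets just before the last step taken
by a member of $D$. Then $\sum_j|H_j^-\cap D|<|D|$. Let $b^D$ agree with
$b$ in the rows outside $D$, and let $b^D_{ij}=b^-_{ij}-\delta$ for
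$i\in D$. Choose $X_j\in\dem_j(b^D)$ for each $j$.
Lemma~\ref{lem:count} gives $|X_j\cap D|\le|H^-_j\cap D|$. Hence
$|X_j\cap D|<|\mu^{-1}(j)\cap D|$ for some $j$. Note that $b^D$ is
within $2\delta$ of $b$.

Now let $\delta$ tend to $0$ along a sequence for which $b$ converges,
and for which $\mu$ and the pair $(j,X_j)$ found for each $D$ are
constant. The set of matrices at which a given set is demanded is
closed. So the limit is grounded, and its rows lie on the paths.
\end{proof}

\subsection{Bids with Priorities}
\label{sec:pairs}

Let $G$ denote $\R\times\R$, with componentwise addition and the
lexicographic order. We identify a real number $x$ with $(x,0)$, and we
write $\re(g)$ for the first component of $g$. The definitions of demand
and groundedness apply verbatim to matrices over $G$.

For $\varepsilon>0$, the map $e(r,c)=r+\varepsilon c$ is additive and
fixes the reals. On any given finite subset of $G$, it is strictly
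increasing once $\varepsilon$ is small enough. So, given finitely many
matrices over $G$, we can choose $\varepsilon$ such that $e$ preserves
their demand families and all comparisons between their entries. It
follows that Lemmas~\ref{lem:count} and~\ref{lem:order} hold over $G$.

From now on, a \emph{bid} is an element $g$ of
$\R\times\{-n,\dots,n\}$ such that $g\ge(-M,0)$.

\section{College Admissions with Restricted Prices}
\label{sec:carp}

A \emph{price set} is a closed set $S\subseteq\R$ such that each bounded
interval meets only finitely many connected components of $S$. A point
$x\in S$ is a \emph{ceiling} if $S\cap(x,x+\delta)$ is empty for some
$\delta>0$, and a \emph{floor} if $S\cap(x-\delta,x)$ is empty for some
$\delta>0$. A bounded interval contains finitely many ceilings and
floors. We call $S$ \emph{discrete} if it has no interior point; then
each of its points is both a ceiling and a floor. A price set without a
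ceiling is $\emptyset$, $\R$, or a \emph{half-line} $[s,\infty)$.

A \emph{CARP market} consists of $P$, $Q$, the valuations $f_j$, and a
price set $S_{ij}$ for each $i\in P$ and $j\in Q$. These data are
public. We set $S_{i0}=\{0\}$. Student $i$ is \emph{discrete} if every
$S_{ij}$ is discrete, and \emph{unrestricted} if $S_{ij}$ is $\R$ or
$\emptyset$ for every $j\in Q$.

A \emph{contract} of student $i$ is a pair $(j,x)$ with $j\in Q_0$ and
$x\in S_{ij}$. The price $x$ is paid by the student and may be negative;
thus a minimum wage is a ceiling. Student $i$ has a private
\emph{utility function} $u_i$ on his contracts, with $u_i(0,0)=0$. We
require $u_i(j,\cdot)$ to be continuous and strictly decreasing on
$S_{ij}$, and to be eventually negative if $S_{ij}$ is unbounded above.
The utility function is \emph{quasilinear} if it has the form
$u_i(j,x)=a_{ij}-x$ for $j\in Q$.

An \emph{outcome} gives each student $i$ a contract $(\mu(i),x_i)$. The
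\emph{payoff} of college $j$ is
$f_j(\mu^{-1}(j))+\sum_{i\in\mu^{-1}(j)}x_i$. A college $j\in Q$
\emph{blocks} the outcome if there are a set $T\subseteq P$ and prices
$y_i\in S_{ij}$ for $i\in T$ such that $f_j(T)+\sum_{i\in T}y_i$ exceeds
its payoff, and each $i\in T$ either already has the contract $(j,y_i)$
or strictly prefers it to his own. An outcome is \emph{weakly stable} if
all students have nonnegative utility and no college blocks it. It is
\emph{Pareto-optimal} if no outcome makes some student or college better
off and none worse off. It is \emph{Pareto-stable} if it has both
properties.

A \emph{mechanism} for a market maps each profile of utility functions
to an outcome. It is weakly stable (resp., Pareto-stable) if its outcome
always has that property with respect to the reported profile. It is
\emph{group strategyproof} if no nonempty set of students can change
their reports so that each of them obtains a strictly higher true
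utility. It is \emph{strategyproof} if no single student can do so.

\subsection{Offers and Equilibria}
\label{sec:eq}

Fix a profile. Each contract $(j,x)$ of student $i$ with $x\ge-M$ and
$u=u_i(j,x)\ge0$ gives rise to one or two \emph{offers} at $j$. Each of
them has price $x$, utility $u$, a \emph{tier}, and a \emph{limit}.
\begin{itemize}
\item The \emph{final offer} has tier $(u,0)$. Its limit is $(x,i)$ if
$x$ is a ceiling of $S_{ij}$, and $(x,n+1)$ otherwise.
\item If $x$ is not a floor of $S_{ij}$, there is also an \emph{early
offer}, with tier $(u,1)$ and limit $(x,-i)$.
\end{itemize}
So ties at a ceiling are broken by index, while a student who could pay
slightly more wins every tie. The early offer stands for prices just
below $x$. Tiers are compared lexicographically. A student has at most
one offer at each college in each tier, and the prices of his offers are
bounded.

A \emph{state} is a pair $(\tau,s)$, where $\tau$ is a tier and
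$s\in G$. States are also compared lexicographically. College $j$ is
\emph{attractive} to student $i$ at bid $g$ in state $\sigma$ if $i$ has
an offer $o$ at $j$, with tier $\tau$ and price $x$, such that
\[
g<\limit(o)\qquad\text{and}\qquad(\tau,\,x-g)>\sigma .
\]

An \emph{equilibrium} consists of a matrix $b$ of bids and an offer
$o_i$ of each student $i$, subject to the three conditions below. We
denote the college, price, and tier of $o_i$ by $\mu(i)$, $x_i$, and
$\tau_i$, and we put $s_i=x_i-b_{i\mu(i)}$ and $\sigma_i=(\tau_i,s_i)$.
\begin{enumerate}
\item[(E1)] For every $i$, we have $b_{i\mu(i)}<\limit(o_i)$.
\item[(E2)] For every $i$, every $j\in Q_0$, and every bid $g$, college
$j$ is attractive to $i$ at $g$ in state $\sigma_i$ if and only if
$g<b_{ij}$.
\item[(E3)] The pair $(\mu,b)$ is grounded.
\end{enumerate}
The outcome of the equilibrium gives student $i$ the contract
$(\mu(i),x_i)$. The bids serve only as a certificate, and they need not
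be admissible prices.

\subsection{Existence of an Equilibrium}
\label{sec:exist}

A student may have a continuum of tiers. However, Lemma~\ref{lem:order}
shows that every winning bid is determined by a chain of at most $n$
ties, and this allows us to identify in advance finitely many tiers that
can matter. We apply Lemma~\ref{lem:path} to those tiers, and then check
that the result is an exact equilibrium of the whole market.

\begin{lemma}
\label{lem:exist}
Every profile of every CARP market has an equilibrium.
\end{lemma}

\begin{proof}
For a finite set $R\subseteq\R$, let $\cl(R)$ consist of $R$ together
with the price of every offer that has the same student and the same
utility as some offer with price in $R$. This set is finite. Let $R_0$
consist of $0$, $-M$, and the price of every offer whose price is a
floor or a ceiling of its price set. For $1\le h\le n$, define finite
sets
\[
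R'_h=\{r+d \mid r\in R_{h-1},\ d\in\Delta\},\qquad
R_h=\{x'-x+r \mid x'\in\cl(R'_h),\ x,r\in R'_h\}.
\]
Then $R_{h-1}\subseteq R'_h\subseteq\cl(R'_h)\subseteq R_h$. Call an
offer \emph{retained} if it has the same student and the same utility as
some offer with price in $R_n$. Let
$K=\cl(R_n)\times\{-n,\dots,n+1\}$; this set contains the limits of all
retained offers. Choose $\varepsilon$ so that the map $e$ of
Section~\ref{sec:pairs} is strictly increasing on $K$ and preserves the
demand families of every matrix over $K$.

We construct a path for each student $k$. For a tier $\tau$ and a
college $j$, let $\base_j(\tau)$ be the maximum of $(-M,0)$ and the
limits of the retained offers of $k$ at $j$ in tiers higher than $\tau$.
For a real parameter $s$, consider the vector whose coordinate $j$ is
\begin{equation}
\label{eq:path}
\max\bigl\{e(\base_j(\tau)),\ \min\{e(\limit(o)),\,x-s\}\bigr\}
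\end{equation}
if $k$ has an offer $o$ at $j$ in tier $\tau$, with price $x$, and is
$e(\base_j(\tau))$ otherwise. Go through the tiers of the retained
offers of $k$ from highest to lowest, and in each of them let $s$
decrease from a sufficiently large value to $-\varepsilon(n+1)$. Each
piece ends where the next begins. The resulting path is continuous and
nondecreasing, and it starts at $(-M,\dots,-M)$. The offer at the dummy
college is retained, so coordinate $0$ ends at $\varepsilon k>0$.

Lemma~\ref{lem:path} gives a grounded pair $(\mu,\beta)$, where $\beta$
is a real matrix whose rows lie on these paths. List the students as in
Lemma~\ref{lem:order}. Let $C_h$ consist of $0$ and the numbers $\pm i$
for the first $h$ students $i$ in the list. We prove the following claim
by induction on $h$: if $k$ is the $h$th student, then there are bids
$b_{kj}\in R_h\times C_h$ with $e(b_{kj})=\beta_{kj}$ for all
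$j\in Q_0$, and an offer $o_k$ at $\mu(k)$, such that (E1) and (E2) hold
for $k$. This suffices, since (E3) then follows from the choice of
$\varepsilon$.

Let $\tau$ and $s$ be a tier and a parameter that produce row $k$ of
$\beta$. Let $u$ be the utility of the offers in $\tau$, and let $j$
denote $\mu(k)$. We proceed in three steps.

Step 1: The winning bid. By Lemma~\ref{lem:order}, $\beta_{kj}$ is equal
to $d$ or to $\beta_{ij}+d$, where $d\in\Delta$ and $i$ is listed before
$k$. Hence $\beta_{kj}=e(r,c)$ for some $r\in R'_h$ and $c\in C_{h-1}$.
Since $k$ belongs to a set demanded by $j$, we have $\beta_{kj}>-M$.
Every limit of an offer of $k$ has second component $k$, $-k$, or $n+1$,
and none of these lies in $C_{h-1}$. As $e$ is injective on $K$, the
number $\beta_{kj}$ is not the image of the limit of a retained offer of
$k$. We conclude from~\eqref{eq:path} that $k$ has an offer $o_k$ at $j$
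in tier $\tau$, with some price $x\ge r$, such that
\begin{equation}
\label{eq:own}
\base_j(\tau)<(r,c)<\limit(o_k)\qquad\text{and}\qquad s=e(x-r,-c).
\end{equation}
Setting $b_{kj}=(r,c)$ gives (E1), and $\sigma_k=(\tau,(x-r,-c))$.

Step 2: Either $x=r$ or $x$ is a floor. Suppose that $x>r$, and let $y$
be the infimum of $S_{kj}\cap(r,x]$. Then $y\in S_{kj}$ and $y\ge-M$, so
$k$ has a final offer at $j$ with price $y$. If $y=r$, then $y\in R_n$
and $y$ is not a ceiling. If $y>r$, then $y$ is a floor and $y\in R_0$.
In both cases the offer is retained and its limit exceeds $(r,c)$.
By~\eqref{eq:own}, its tier is not higher than $\tau$. Hence $y=x>r$,
and $x$ is a floor. It follows that $x\in R'_h$ in every case, and that
$x=r$ if $o_k$ is early.

Step 3: The other bids. Let $j'\in Q_0$. If $k$ has an offer $o'$ at
$j'$ in tier $\tau$, with price $x'$, put
\[
g'=\min\{\limit(o'),\ (x'-x+r,\,c)\},
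\]
and otherwise put $g'=(-M,0)$. In the former case $x'\in\cl(R'_h)$, and
the second component of $g'$ is not $n+1$ because $x\ge r$. So
$g'\in R_h\times C_h$ in both cases. Define
$b_{kj'}=\max\{\base_{j'}(\tau),g'\}$. This agrees with Step~1 when
$j'=j$, and \eqref{eq:path} shows that $e(b_{kj'})=\beta_{kj'}$.

Consider any offer $o$ of $k$ at $j'$ in a tier higher than $\tau$,
whether retained or not. We show that
\begin{equation}
\label{eq:dominate}
\limit(o)\le g^*\le b_{kj'}\quad\text{for some }g^*\in R_h\times C_h .
\end{equation}
If $o$ has utility $u$, then it is a retained early offer with price in
$\cl(R'_h)$, and we take $g^*=\limit(o)$. Otherwise let $z$ be the
supremum of the prices of the offers of $k$ at $j'$ with utility greater
than $u$. Then $z\in S_{kj'}$ and $u_k(j',z)\ge u$. There are two cases.

Case 1: $u_k(j',z)>u$. By continuity, $z$ is a ceiling. So $z\in R_0$,
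and we take $g^*=(z,k)$, the limit of the final offer with price $z$.

Case 2: $u_k(j',z)=u$. The supremum is not attained, so $z$ is not a
floor and $\re(\limit(o))<z$. Student $k$ has a retained early offer at
$j'$ with price $z\in\cl(R'_h)$. If $o_k$ is final, this offer is in a
tier higher than $\tau$, and we take $g^*=(z,-k)$. If $o_k$ is early,
this offer is $o'$ and $x=r$. Then $\re(g')=z$, and we take $g^*=g'$.

This proves~\eqref{eq:dominate}. Now $b_{kj'}$ is equal to $(-M,0)$, to
$g'$, or to the limit of an offer in a higher tier, so
\eqref{eq:dominate} implies that $b_{kj'}\in R_h\times C_h$. It remains
to check (E2). Let $g$ be a bid. An offer in tier $\tau$ makes $j'$
attractive at $g$ in state $\sigma_k$ if and only if $g<g'$. An offer in
a higher tier does so if and only if its limit exceeds $g$, and an offer
in a lower tier never does. If $g<b_{kj'}$, then $g<g'$ or
$g<\base_{j'}(\tau)$, so $j'$ is attractive. If $g\ge b_{kj'}$, then
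$j'$ is not attractive, by~\eqref{eq:dominate}.
\end{proof}

\subsection{The Mechanism}
\label{sec:mech}

Our mechanism returns the outcome of an arbitrary equilibrium of the
reported profile. Lemma~\ref{lem:slack} translates the equilibrium
conditions into inequalities about contracts. We use these to prove weak
stability in Lemma~\ref{lem:stable} and Pareto-optimality in
Lemma~\ref{lem:pareto}. Lemma~\ref{lem:gsp} establishes group
strategyproofness.

Given an equilibrium, define the \emph{slack} of a contract $(j,x)$ of
student $i$ as $x-b_{ij}$ if $j\in Q$, and as $0$ if $j=0$. By
Lemma~\ref{lem:order}, the slack of his own contract is $s_i$. By (E1),
we have $\re(s_i)\ge0$.

\begin{lemma}
\label{lem:slack}
Consider an equilibrium, and a contract $(j,x)$ of student $i$ with
slack $w$. Then the following claims hold.
(1) If $i$ strictly prefers $(j,x)$ to his own contract, then
$\re(w)\le0$.
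(2) If $i$ is discrete or unrestricted and weakly prefers $(j,x)$ to his
own contract, then $w\le s_i$, and $w<s_i$ if the preference is strict.
\end{lemma}

\begin{proof}
Suppose that $i$ weakly prefers $(j,x)$ to his own contract. Say that
$(j,x)$ is \emph{priced out} if $j\in Q$ and either $x<-M$ or the limit
of its final offer is at most $b_{ij}$. A strictly preferred contract
has positive utility, so it has $j\in Q$, and it is priced out by (E2).

Assume first that $(j,x)$ is priced out. Then $\re(w)\le0$, which
proves~(1). If $x<-M$ or $i$ is unrestricted, then $\re(w)<0$, because
no bid has second component $n+1$; hence $w<s_i$. If $x\ge-M$ and $i$ is
discrete, then all of his limits have second component $i$, and (E1)
gives $w\le(0,-i)<s_i$.

It remains to prove that $w\le s_i$ when $i$ is discrete or
unrestricted, and $(j,x)$ is exactly as good as his own contract and is
not priced out.

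Case 1: $o_i$ is final. The final offer for $(j,x)$ lies in tier
$\tau_i$ and its limit exceeds $b_{ij}$; for $j=0$ this holds because
$b_{i0}\le0$. By (E2) we have $x-b_{ij}\le s_i$. Since $w\le x-b_{ij}$,
the claim follows.

Case 2: $o_i$ is early. Then $i$ is unrestricted, and $s_i>(0,i)$ by
(E1). If $j=0$, then $w=0<s_i$. Otherwise $(j,x)$ has an early offer in
tier $\tau_i$. If its limit exceeds $b_{ij}$, then $w\le s_i$ by (E2).
If not, then $w\le(0,i)<s_i$.
\end{proof}

\begin{lemma}
\label{lem:stable}
The outcome of an equilibrium is weakly stable.
\end{lemma}

\begin{proof}
Every offer has nonnegative utility. Suppose that college $j$ blocks
with a set $T$ and prices $y_i$. Let $H$ denote $\mu^{-1}(j)$ and let
$p_i$ denote $\re(b_{ij})$. Since $G$ is ordered lexicographically, $H$
maximizes $f_j(X)+\sum_{i\in X}p_i$. We have $x_i\ge p_i$ for $i\in H$.
By Lemma~\ref{lem:slack}, we have $y_i\le p_i$ for each $i\in T$ whose
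contract changes. Therefore
\[
f_j(T)+\sum_{i\in T}y_i
\le f_j(T)+\sum_{i\in T}p_i+\sum_{i\in H}(x_i-p_i)
\le f_j(H)+\sum_{i\in H}x_i ,
\]
a contradiction.
\end{proof}

\begin{lemma}
\label{lem:pareto}
If each student is discrete or unrestricted, then the outcome of an
equilibrium is Pareto-optimal.
\end{lemma}

\begin{proof}
Consider an outcome, with assignment $\mu'$, that leaves nobody worse
off. Let $w_i$ be the slack of the contract of student $i$ in this
outcome. As an element of $G$, the total payoff of the colleges in $Q$
is
\[
\sum_{j\in Q}\Bigl(f_j(\mu'^{-1}(j))+\sum_{i\in\mu'^{-1}(j)}b_{ij}\Bigr)
+\sum_{i\in P}w_i .
\]
The same formula with $\mu$ and $s_i$ gives their total payoff in the
equilibrium. By (E3) and Lemma~\ref{lem:slack}, each term above is at
most the corresponding term for the equilibrium. The total has not
decreased, so all of these inequalities are equalities. Hence no college
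is better off. Moreover $w_i=s_i$ for all $i$, so no student is better
off, by Lemma~\ref{lem:slack}.
\end{proof}

\begin{lemma}
\label{lem:gsp}
A mechanism that always returns the outcome of an equilibrium is group
strategyproof.
\end{lemma}

\begin{proof}
Suppose that all members of a nonempty coalition $C$ gain by changing
their reports. We use unprimed symbols for the equilibrium of the true
profile, and primed symbols for the equilibrium after the change. Let
\[
D=C\cup\{i\notin C \mid \sigma'_i>\sigma_i\}.
\]

Let $i\in D$ and $j=\mu'(i)$. We claim that $j$ is attractive to $i$ at
$b'_{ij}$ in state $\sigma_i$, under his true utility function. If
$i\notin C$, this is witnessed by $o'_i$. If $i\in C$, then
$x'_i\ge-M$ and $u_i(j,x'_i)>u_i(\mu(i),x_i)\ge0$. So the contract
$(j,x'_i)$ has a true final offer, in a tier higher than $\tau_i$. The
limit of a final offer does not depend on the report, so this limit is
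at least $\limit(o'_i)$, which exceeds $b'_{ij}$. This proves the claim.
By (E2), we have $b'_{ij}<b_{ij}$.

Now let $i\notin D$ and $j\in Q_0$. Student $i$ reports truthfully in
both profiles, and $\sigma'_i\le\sigma_i$. College $j$ is not attractive
to him at $b'_{ij}$ in state $\sigma'_i$, so it is not attractive at
$b'_{ij}$ in state $\sigma_i$. By (E2), we have $b'_{ij}\ge b_{ij}$.

Lemma~\ref{lem:count} now shows that $|\mu'^{-1}(j)\cap D|\le|X\cap D|$
for all $j\in Q_0$ and all $X\in\dem_j(b)$. Since $(\mu,b)$ is grounded,
summing over $j$ gives
\[
|D|=\sum_{j\in Q_0}|\mu'^{-1}(j)\cap D|
<\sum_{j\in Q_0}|\mu^{-1}(j)\cap D|=|D|,
\]
a contradiction.
\end{proof}

\begin{theorem}
\label{thm:mech}
Every CARP market has a deterministic mechanism that is weakly stable
and group strategyproof, and that is Pareto-stable if each student is
discrete or unrestricted.
\end{theorem}

\begin{proof}
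Combine Lemmas~\ref{lem:exist}, \ref{lem:stable}, \ref{lem:pareto},
and~\ref{lem:gsp}.
\end{proof}

\section{Ceilings and Floors}
\label{sec:negative}

We now consider students who are neither discrete nor unrestricted.
Section~\ref{sec:ceiling} treats ceilings and Section~\ref{sec:floor}
treats floors. Both results apply to a wider class of mechanisms than
that of Section~\ref{sec:carp}. A \emph{randomized mechanism} maps each
quasilinear profile to a probability distribution over outcomes. It is
\emph{Pareto-stable} if its outcome is Pareto-stable with probability
one. It is \emph{strategyproof} if no student can raise his expected
utility by reporting another quasilinear utility function.

\subsection{A Ceiling and an Interval}
\label{sec:ceiling}

The proof of the next theorem combines symmetrization with the envelope
argument for single-parameter agents due to Myerson~\cite{Mye81}.

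\begin{theorem}
\label{thm:ceiling}
Consider a market with three students and two single-seat colleges $A$
and $B$, where college $j$ has the same price set $S_j$ and the same
value $v_j=f_j(\{i\})$ for every student $i$. Suppose that $S_A$ has a
ceiling $x_A$ with $v_A+x_A\ge0$, and that $S_B$ has an interior point
$x_B$ with $v_B+x_B>0$. Then no randomized mechanism is both
strategyproof and Pareto-stable.
\end{theorem}

\begin{proof}
Choose $\delta>0$ such that $S_A\cap(x_A,x_A+\delta]$ is empty and
$[x_B-\delta,x_B+\delta]\subseteq S_B$. For $\theta\in[0,1]$, a student
with \emph{parameter} $\theta$ has utilities
\[
u(A,x)=x_A+\delta-x,\qquad u(B,x)=x_B+\delta\theta-x .
\]
We use only such students. We measure utility in units of $\delta$, and
we say that $B$ \emph{charges} $z$ if its price is $x_B+\delta z$.

Consider a Pareto-stable outcome. Some student is unmatched. If a
college $j$ were empty, admitting him at price $x_j$ would be a Pareto
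improvement. So exactly one student is unmatched. The outcome has the
following further properties.
\begin{enumerate}
\item[(a)] The student at $A$ pays $x_A$ and has utility $1$. A higher
admissible price would give him negative utility, and at a lower price
$A$ would block with the unmatched student.
\item[(b)] The charge at $B$ is at most the parameter of its student,
and at least the parameter of the unmatched student. If the second bound
failed, $B$ would block with the unmatched student at an intermediate
price.
\item[(c)] It is not the case that the student at $A$ has parameter $1$
while $B$ charges $0$ to a student with parameter less than $1$.
Exchanging their contracts would benefit the latter student and hurt
nobody.
\end{enumerate}

Suppose that a strategyproof Pareto-stable randomized mechanism exists.
Applying it after a uniformly random relabeling of the students
preserves both properties, so we may assume that it is symmetric.
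Consider a student with parameter $\theta$ whose rivals have parameters
$\theta_1$ and $\theta_2$. Let $\pi_A(\theta\mid\theta_1,\theta_2)$ and
$\pi_B(\theta\mid\theta_1,\theta_2)$ be his probabilities of attending
$A$ and $B$. Let $t(\theta\mid\theta_1,\theta_2)$ be his expected charge,
counted as $0$ when he does not attend $B$. His expected utility is
$W=\pi_A+\theta\pi_B-t$. For fixed rivals, strategyproofness says that
\[
W(\theta')\ge W(\theta)+(\theta'-\theta)\,\pi_B(\theta)
\qquad\text{for all }\theta,\theta'\in[0,1].
\]
Hence $\pi_B$ is nondecreasing and
$W(\theta)=W(0)+\int_0^\theta\pi_B$. In particular, $W$ is continuous.

By (b), we have $W=\pi_A$ when $\theta\le\min\{\theta_1,\theta_2\}$, and
$\pi_B=0$ when this inequality is strict. Therefore
\begin{equation}
\label{eq:const}
\pi_A(\theta\mid\theta_1,\theta_2)\text{ is constant for }
0\le\theta\le\min\{\theta_1,\theta_2\}.
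\end{equation}

We first show that $\pi_A(1\mid m,m)=1/3$ for $0<m\le1$. For $m=1$ this
follows from symmetry. Let $m<1$, and fix the rivals at $(m,m)$. By
symmetry, $W(m)=1/3$. For $\theta>m$, property (b) shows that the
student is always matched and is charged at least $m$ at $B$. Thus
$\pi_B=1-\pi_A$ and
\begin{equation}
\label{eq:sandwich}
\pi_A(\theta)\le W(\theta)\le\pi_A(\theta)+(\theta-m)\,\pi_B(\theta).
\end{equation}
As $\theta$ decreases to $m$, it follows that $\pi_A$ tends to $1/3$ and
$\pi_B$ tends to $2/3$. So $\pi_B\ge2/3$ on $(m,1]$, and
$W(1)\ge1-2m/3$. On the other hand, \eqref{eq:sandwich} gives
$W(1)\le1-m\,\pi_B(1)$. Hence $\pi_B(1)=2/3$ and $\pi_A(1)=1/3$, as
claimed. Symmetry now gives $\pi_A(m\mid1,m)=1/3$, and
\eqref{eq:const} yields
\begin{equation}
\label{eq:third}
\pi_A(0\mid1,m)=1/3\qquad\text{for }0<m\le1 .
\end{equation}

For the rest of the proof, fix the rivals at $(1,0)$, and call them the
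high rival and the low rival. If $\theta=0$, then (b) and (c) show that
the high rival never attends $A$. So $W(0)=1/2$ by symmetry. If
$\theta=1$, then by~\eqref{eq:third} the low rival attends $A$ with
probability $1/3$. In that event $B$ charges $1$, and our student has
utility $0$. His utility never exceeds $1$, so $W(1)\le2/3$.

Let $0<\theta<1$. By (b), the high rival is always matched and the low
rival never attends $B$. So our student is unmatched exactly when the
low rival attends $A$, and \eqref{eq:third} gives
$\pi_A(\theta)+\pi_B(\theta)=2/3$. Also,
$\pi_A(\theta)\le W(\theta)\le\pi_A(\theta)+\theta$. As $\theta$
decreases to $0$, it follows that $\pi_A$ tends to $1/2$ and $\pi_B$
tends to $1/6$. But $\pi_B$ is nondecreasing, and
\[
\int_0^1\pi_B=W(1)-W(0)\le\frac16 .
\]
So on all of $(0,1)$ we have $\pi_B=1/6$, $\pi_A=1/2$, and
$W(\theta)=1/2+\theta/6$. It follows that $t(\theta)=0$. Charges are
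nonnegative by (b). Hence, with probability $1/6$, our student attends
$B$ and is charged $0$, while the high rival attends $A$. This
contradicts (c).
\end{proof}

\subsection{A Floor}
\label{sec:floor}

\begin{theorem}
\label{thm:floor}
For every real $s$, there is a CARP market with six students and two
colleges, in which every price set is $[s,\infty)$, that has no
Pareto-stable outcome for some quasilinear profile.
\end{theorem}

\begin{proof}
We may assume that $s=0$; in general, add $s$ to each $a_{ij}$ below and
subtract $s$ from each $v_{ij}$. The students form two groups,
$\{1,2,3\}$ and $\{4,5,6\}$. College $A$ has one position for the first
group and two for the second. College $B$ has two positions for the
first group and one for the second. College $j$ values a set $T$ that
fits into its positions at $\sum_{i\in T}v_{ij}$, and every other set at
$-\infty$. The sets that fit form a partition matroid, so the exchange
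property holds. The utilities are $u_i(j,x)=a_{ij}-x$. For the first
group, the numbers are as follows.
\[
\begin{array}{c|cc|cc}
 & a_{iA} & v_{iA} & a_{iB} & v_{iB}\\ \hline
i=1,2 & 2 & 0 & 1 & 5\\
i=3 & 1 & -2 & 1 & 0
\end{array}
\]
The second group is a copy of the first with $A$ and $B$ interchanged.

Consider the first group in a weakly stable outcome. Student $3$ pays at
most $1$, so he is not at $A$, which would gain by dismissing him.
Students $1$ and $2$ are both matched. Otherwise $B$ would have a
position that is vacant or held by student $3$, and it would block by
giving that position to the unmatched student at price $0$. They are not
both at $B$, since $A$ would then block by admitting one of them at
price $1/2$. So we may assume that student $1$ is at $A$ and student $2$
is at $B$. Student $3$ is at $B$, at some price $z\in[0,1]$, since $B$
would otherwise block by admitting him at price $1/2$.

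If student $1$ paid more than $1$, then $B$ would block by admitting him
at price $0$ in place of student $3$. If he paid less than $1$, then $A$
would block by replacing him with student $2$ at a slightly higher
price. So he pays exactly $1$.

Now move student $1$ to $B$ at price $0$, and student $3$ to $A$ at
price $z$. Their utilities do not change. The payoff of $A$ changes by
$z-3$, and that of $B$ by $5-z$. The corresponding exchange in the
second group changes the payoff of $A$ by $5-z'$ and that of $B$ by
$z'-3$, for some $z'\in[0,1]$. After both exchanges, $A$ has gained
$2+z-z'\ge1$ and $B$ has gained $2+z'-z\ge1$. So the outcome is not
Pareto-optimal.
\end{proof}

\section{The Dichotomy}
\label{sec:dichotomy}

A \emph{regime} is a matrix of price sets, whose rows are called student
types and whose columns are called college types. A CARP market
\emph{belongs to} the regime if its students and colleges can be given
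types so that each $S_{ij}$ with $j\in Q$ is the entry for the types of
$i$ and $j$. Any number of agents may share a type, and the valuations
are arbitrary subject to~\eqref{eq:exchange}. A student type is discrete
if all entries in its row are discrete, and unrestricted if each of them
is $\R$ or $\emptyset$.

\begin{theorem}
\label{thm:dichotomy}
For any regime, the following statements are equivalent.
\begin{enumerate}
\item[(1)] Each student type is discrete or unrestricted.
\item[(2)] Every market that belongs to the regime has a deterministic
group strategyproof Pareto-stable mechanism, defined on all profiles.
\item[(3)] Every market that belongs to the regime has a randomized
strategyproof Pareto-stable mechanism, defined on quasilinear profiles.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:mech} shows that (1) implies (2), and clearly (2)
implies (3). Suppose that some row is neither discrete nor unrestricted.
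Then some entry $S_B$ of this row has an interior point. If some entry
$S_A$ of the row has a ceiling, take three students of this type and two
single-seat colleges of the corresponding types, which may coincide. For
sufficiently large $v_A$ and $v_B$, Theorem~\ref{thm:ceiling} shows that
(3) fails. Otherwise no entry of the row has a ceiling. Since the row is
not unrestricted, one of its entries is a half-line, and
Theorem~\ref{thm:floor} shows that (3) fails.
\end{proof}

For housing markets we can classify each market individually. A
\emph{housing market} is a CARP market in which each college $j$ (a
house) has a single seat, assigns value $0$ to every student (a tenant),
and has the same nonempty price set $S_j\subseteq[0,\infty)$ for all
students.

\begin{corollary}
\label{cor:houses}
A housing market with at least three tenants and at least two houses has
a strategyproof Pareto-stable mechanism if and only if all of the sets
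$S_j$ are discrete or all of them are half-lines.
\end{corollary}

\begin{proof}
Suppose that neither condition holds. Then some $S_j$ has an interior
point and some $S_j$ has a ceiling. Every $S_j$ has one or the other, so
we can find distinct houses $A$ and $B$ such that $S_A$ has a ceiling
and $S_B$ has an interior point. Consider the profiles in which three
tenants find all other houses unacceptable, and the remaining tenants
find every house unacceptable. On these profiles, a strategyproof
Pareto-stable mechanism would contradict Theorem~\ref{thm:ceiling}.

The discrete case follows from Theorem~\ref{thm:mech}. The case
$S_j=[s_j,\infty)$ is essentially due to Demange and Gale~\cite{DG85}. A
Walrasian equilibrium consists of prices $p_j\ge s_j$ and a matching in
which each tenant obtains a best option at these prices and each vacant
house has $p_j=s_j$. Demange and Gale prove that there is a least
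equilibrium price vector $p$, and that every mechanism that selects an
equilibrium with these prices is group strategyproof. (Their utility
functions map $\R$ onto $\R$. We can arrange this by extending ours
below $s_j$ and modifying their negative values, which does not affect
the equilibria.) Select such an equilibrium with maximum total rent.

If a tenant strictly prefers a contract $(j,x)$, then $s_j\le x<p_j$, so
house $j$ is rented at price $p_j$ and does not block. In an outcome
that leaves nobody worse off, each house with $p_j>s_j$ is still rented,
and each rented house costs at least $p_j$. So each tenant obtains a
best option at prices $p$, and pays exactly its price. This outcome is
again an equilibrium with prices $p$. No tenant gains in it, and no
house gains because the total rent was maximum.
\end{proof}

\subsection{Further Discussion}

Corollary~\ref{cor:houses} applies to the usual form of rent control, in
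which each rent may vary in a nondegenerate bounded interval. With at
least three tenants and two houses, no mechanism for such a market is
strategyproof and Pareto-stable on the full domain of preferences. The
same holds if one house has a fixed rent and the other rents have no
upper bound. A designer who restricts all rents to a grid, however fine,
obtains both properties for the resulting market from
Theorem~\ref{thm:mech}. Stability is then guaranteed only against
deviations on the grid.

Two questions remain. First, Theorem~\ref{thm:floor} uses colleges with
separate positions for two groups of students. If we allow only
single-seat colleges, or only additive valuations with a capacity, then
Theorems~\ref{thm:mech} and~\ref{thm:ceiling} still apply, but they do
not decide the regimes in which every offending row is free of ceilings.
Second, we have not addressed running time. Polynomial-time mechanisms
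are known when there are no payments~\cite{DLP17a,KS26}, and it would be
useful to have one for markets with both discrete and unrestricted
students whose utilities are, say, piecewise linear.

\begin{thebibliography}{99}

\bibitem{AMPP09}
G.~Aggarwal, S.~Muthukrishnan, D.~P\'al, and M.~P\'al.
General auction mechanism for search advertising.
In \emph{Proceedings of the 18th International World Wide Web
Conference}, pages 241--250, 2009. arXiv:0807.1297.

\bibitem{AS14}
T.~Andersson and L.-G. Svensson.
Non-manipulable house allocation with rent control.
\emph{Econometrica}, 82:507--539, 2014.

\bibitem{AS16}
T.~Andersson and L.-G. Svensson.
Strategy-proof house allocation with price restrictions.
\emph{Journal of Economic Theory}, 163:167--177, 2016.

\bibitem{DG85}
G.~Demange and D.~Gale.
The strategy structure of two-sided matching markets.
\emph{Econometrica}, 53:873--888, 1985.

\bibitem{DLP17a}
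N.~O. Domani\c{c}, C.-K. Lam, and C.~G. Plaxton.
Strategyproof Pareto-stable mechanisms for two-sided matching with
indifferences. arXiv:1703.10598, 2017.

\bibitem{DLP17b}
N.~O. Domani\c{c}, C.-K. Lam, and C.~G. Plaxton.
Group strategyproof Pareto-stable marriage with indifferences via the
generalized assignment game. arXiv:1707.01496, 2017.

\bibitem{DF81}
L.~E. Dubins and D.~A. Freedman.
Machiavelli and the Gale-Shapley algorithm.
\emph{American Mathematical Monthly}, 88:485--494, 1981.

\bibitem{EK00}
K.~Eriksson and J.~Karlander.
Stable matching in a common generalization of the marriage and
assignment models.
\emph{Discrete Mathematics}, 217:135--156, 2000.

\bibitem{FT07}
S.~Fujishige and A.~Tamura.
A two-sided discrete-concave market with possibly bounded side payments:
An approach by discrete convex analysis.
\emph{Mathematics of Operations Research}, 32:136--155, 2007.

\bibitem{FY03}
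S.~Fujishige and Z.~Yang.
A note on Kelso and Crawford's gross substitutes condition.
\emph{Mathematics of Operations Research}, 28:463--469, 2003.

\bibitem{GS62}
D.~Gale and L.~S. Shapley.
College admissions and the stability of marriage.
\emph{American Mathematical Monthly}, 69:9--15, 1962.

\bibitem{Her18}
P.~J.-J. Herings.
Equilibrium and matching under price controls.
\emph{Journal of Economic Theory}, 177:222--244, 2018.

\bibitem{KS26}
Y.~Kawase and R.~Sato.
A weakly group strategy-proof and Pareto-stable matching mechanism with
two-sided indifferences under gross substitutes.
arXiv:2610.30807, 2026.

\bibitem{KC82}
A.~S. Kelso and V.~P. Crawford.
Job matching, coalition formation, and gross substitutes.
\emph{Econometrica}, 50:1483--1504, 1982.

\bibitem{Mur03}
K.~Murota.
\emph{Discrete Convex Analysis}.
SIAM, Philadelphia, 2003.

\bibitem{Mye81}
R.~B. Myerson.
Optimal auction design.
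\emph{Mathematics of Operations Research}, 6:58--73, 1981.

\bibitem{Roth82}
A.~E. Roth.
The economics of matching: Stability and incentives.
\emph{Mathematics of Operations Research}, 7:617--628, 1982.

\bibitem{Sch22}
J.~C. Schlegel.
The structure of equilibria in trading networks with frictions.
\emph{Theoretical Economics}, 17:801--839, 2022.

\bibitem{SS72}
L.~S. Shapley and M.~Shubik.
The assignment game I: The core.
\emph{International Journal of Game Theory}, 1:111--130, 1972.

\bibitem{Sot00}
M.~Sotomayor.
Existence of stable outcomes and the lattice property for a unified
matching market.
\emph{Mathematical Social Sciences}, 39:119--132, 2000.

\bibitem{Sot11}
M.~Sotomayor.
The Pareto-stability concept is a natural solution concept for discrete
matching markets with indifferences.
\emph{International Journal of Game Theory}, 40:631--644, 2011.

\end{thebibliography}

\end{document}
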